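# Modular Treewidth-Aware Reductions of Normal ASP to SAT – Must a Reduction See the Decomposition?

Claude

*Autonomous unpublished manuscript*

## Abstract

Answer Set Programming (ASP) is often solved by reduction to propositional satisfiability (SAT). For a normal program with $n$ atoms and treewidth $k$, level numbering yields incidence treewidth $O(k\log n)$. It is *modular*: the definition of each atom is translated on its own. Hecher's reduction reaches treewidth $O(k\log k)$ by following a tree decomposition of the whole program. We ask what a reduction that preserves answer sets has to know in order to avoid the factor $\log n$.

It does not need the decomposition. For every fixed $K$, we give a polynomial-time modular reduction that achieves treewidth $O(k\log k)$ for all $k\le K$.

A modular reduction does, however, need the names of the atoms. Suppose that it uses names only to compare them and to attach auxiliary variables to single atoms of the definition at hand. If its modules have size at most $2^{n^{1/3}}$ and $3\le k\le n^{1/10}$, we prove that its incidence treewidth is $\Omega(k\log n)$ in the worst case. The bound is unconditional, and it matches level numbering in the leading constant when $k\to\infty$ and $k=n^{o(1)}$.

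## 1 Introduction

In Answer Set Programming (ASP), a problem is described by rules, and every atom of a solution needs a non-circular derivation from them. A reduction to propositional satisfiability (SAT) has to express this requirement by clauses. Many algorithms for SAT and model counting are exponential only in *treewidth*, so it matters how much a reduction increases this parameter.

Consider a normal program with $n$ atoms and treewidth $k$. *Level numbering* [14] gives every atom a binary number that records its place in the derivation, at the price of a factor $\log n$ in the width. In its basic form it is *modular*: like Clark's completion [2], it translates the rules for one head atom without looking at any other rule.

Hecher [11] replaced level numbers by orderings that are local to the bags of a tree decomposition. This gives treewidth $O(k\log k)$, independently of $n$, but the whole program must be decomposed first. He left open whether treewidth-aware reductions can be modular. We ask a finer question.

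> What must a reduction know in order to avoid the factor $\log n$, and what is the best treewidth without that knowledge?

**Contributions.** The results concern normal programs and reductions that preserve answer sets.

1. For every fixed $K$, we construct a polynomial-time modular reduction that achieves treewidth $O(k\log k)$ on programs of treewidth $k\le K$ (Theorem 1). This answers Hecher's question when the modules are definitions of atoms. The degree of the polynomial depends on $K$.

2. We prove a lower bound for *anonymous* modular reductions, which translate order-isomorphic definitions in the same way (Definition 2). For $3\le k\le n^{1/10}$ and modules of size at most $2^{n^{1/3}}$, they need incidence treewidth at least $(k-2)\log\frac{n}{16k\log n}$ (Theorem 2). Level numbering achieves $(k+1)\log n+O(k)$.

3. Consequently, a modular reduction of polynomial size can be treewidth-aware only if it reads all but $O(\log\log n)$ bits of an atom's name (Corollary 2).

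**Related Work.** Later work refines the bounds of [11] by the structure of positive cycles [5, 8, 12, 13], and vertex elimination gives another structure-based encoding of acyclicity [20]. All of these analyze the input globally.

The lower bound $\Omega(k\log k)$ of [11] assumes the Exponential Time Hypothesis. Communication complexity gives unconditional width bounds for all encodings of a Boolean function [17]. Neither method can give a bound that grows with $n$ here, since both apply to Hecher's reduction as well.

The closest results to our lower bound come from distributed computing, where certifying acyclicity takes $\Omega(\log n)$ bits per node [9, 15]. From that area we borrow covering arguments [1], cut-and-paste arguments [9] and order invariance [18]. However, a formula with many variables per atom can still have small treewidth, as Theorem 1 illustrates. We close this gap with a lemma on periodic graphs. It is related to the ring-like structure of vertex-transitive graphs with small separations [4] and to duality for periodic flows [19].

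The upper bound combines the reduction of [11], tree decompositions in logarithmic space [6], and the classical idea of projections [22].

## 2 Preliminaries

Logarithms are binary, and $[n]=\{1,\dots,n\}$.

**Answer Set Programming (ASP).** The *atoms* are the elements of $[n]$. A *normal rule* has the form
$$a\leftarrow b_1,\dots,b_i,\neg c_1,\dots,\neg c_j$$
with pairwise distinct atoms. The *head* $a$ may also be $\bot$, in which case the rule is a *constraint*. A *program* $\Pi$ is a set of normal rules. It is *unary* if no rule has more than one positive body atom. The *definition* $\mathrm{Def}_\Pi(a)$ is the set of rules with head $a$.

A set $I$ of atoms is an *answer set* if and only if it satisfies all rules and can be ordered as follows [16]: every $a\in I$ is the head of a rule whose body holds in $I$ and whose positive body atoms precede $a$.

A CNF formula *preserves the answer sets* of $\Pi$ if the restrictions of its models to $[n]$ are exactly the answer sets. Its *size* is its number of variables plus clauses.

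**Tree Decompositions (TDs).** A TD of a graph is a tree of vertex sets, called *bags*. Every edge lies in a bag, and the bags containing a given vertex form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* $\mathrm{tw}$ is the least width of a TD. For *pathwidth*, the tree must be a path.

The treewidth of a program or formula is that of its *primal graph*, which joins atoms or variables that occur in a common rule or clause. The *incidence graph* of a formula $F$ joins each clause to its variables. Its treewidth satisfies $\mathrm{itw}(F)\le\mathrm{tw}(F)+1$, so our lower bounds for $\mathrm{itw}$ carry over to $\mathrm{tw}$.

**Proposition 1 ([11]).** *Given a normal program and a nice TD of width at most $k$, where $k\ge2$, there is a CNF formula $\bigcup_t F_t$ of treewidth $O(k\log k)$ that preserves the answer sets. The part $F_t$ for a node $t$ is computed from the bags of $t$ and its children, the rules inside these bags, and whether $t$ is the root.*

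Any TD can be made *nice* by local replacements that keep its width [3].

**Proposition 2 ([6]).** *For every fixed $k$, one can decide in logarithmic space whether a graph has treewidth at most $k$, and if so compute a TD of width at most $k$.*

## 3 Modular Reductions to SAT

Adding a rule can create an answer set, whereas adding clauses cannot create a model. Rules therefore cannot be translated one by one, cf. [14], and we take definitions as the units.

**Definition 1 (Modular reduction).** A *modular reduction* $R$ for $n$ atoms assigns a CNF formula $R(a,\Delta)$, called a *module*, to every $a\in[n]\cup\{\bot\}$ and every set $\Delta$ of rules with head $a$. It translates $\Pi$ to
$$R(\Pi)=\bigcup_{a\in[n]\cup\{\bot\}}R(a,\mathrm{Def}_\Pi(a)).$$
The module $R(a,\Delta)$ may use any number of variables of three kinds:

- *global* variables, which are available to all modules;
- variables $\langle b,0\rangle,\langle b,1\rangle,\dots$ *owned* by an atom $b$ that equals $a$ or occurs in $\Delta$, where $\langle b,0\rangle$ is $b$ itself;
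- variables $p_{a,0},p_{a,1},\dots$ that are *private* to $a$.

Global variables already allow any pattern of sharing between modules. The three kinds matter for the next definition.

**Definition 2 (Anonymous reduction).** A modular reduction $R$ is *anonymous* if the following holds for all atoms $a,a'$. Whenever an order-preserving renaming $f$ of the atoms involved turns $(a,\Delta)$ into $(a',\Delta')$, the module $R(a',\Delta')$ arises from $R(a,\Delta)$ by replacing each $\langle b,i\rangle$ with $\langle f(b),i\rangle$ and each $p_{a,i}$ with $p_{a',i}$.

Thus an anonymous reduction has one template for each shape of definition. The templates may depend arbitrarily on $n$ and on a promised treewidth bound.

**Example 1.** Clark's completion, with one private variable per rule, is anonymous. It preserves the answer sets of programs without positive cycles [7], and its incidence treewidth is $O(k)$. The factor $\log n$ below is therefore caused by positive cycles.

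### 3.1 An Anonymous Reduction

We recall level numbering [14], without the usual analysis of strongly connected components.

**Proposition 3 (Level numbering).** *There is an anonymous modular reduction that preserves the answer sets of all normal programs. On programs of treewidth $k$, it has incidence treewidth at most $(k+1)(\lceil\log n\rceil+2)+O(1)$.*

*Proof.* Every atom $b$ owns the $\lceil\log n\rceil$ bits of a number $\lambda(b)$. Every rule is written as a clause. The module of an atom $a$ also has a private variable $p_r$ for each of its rules $r$, and the *support clause* $\neg a\vee\bigvee_r p_r$. The variable $p_r$ implies the body of $r$. It also implies $\lambda(b)<\lambda(a)$ for each positive body atom $b$, which a chain of private variables checks bit by bit. Correctness follows from the characterization in Section 2.

In a TD of the program, add to each atom its bits and its support clause. For each rule, attach a path of copies of a bag containing the rule's atoms. Along this path, run through the remaining clauses and private variables of the rule, keeping $O(1)$ of them at a time. ∎

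### 3.2 A Modular and Treewidth-Aware Reduction

No module can compute a TD. The modules could jointly encode such a computation and use its result to activate the right clauses. But inactive clauses would still count towards the treewidth. We therefore attach each candidate clause to its variables by *wires*, whose segments are contributed by different modules. The wires of an unwanted clause will not reach its variables at all.

Fix $K\ge2$. A rule is *short* if it has at most $K+1$ atoms, and *long* otherwise. The *signature* of $\Pi$ has one bit for each possible short rule, stating whether it is in $\Pi$, and one bit for each definition, stating whether it contains a long rule. The signature has polynomial length, and each of its bits is determined by a single definition.

From $n$ and the signature, define a formula $\Phi$ as follows.

- If there is no long rule and the treewidth is at most $K$, compute an optimal nice TD and apply Proposition 1.
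- Otherwise, take the level numbering modules of all definitions without long rules.

Split the clauses of $\Phi$ into clauses of at most three literals by the usual chains of fresh variables. This increases the treewidth by at most two.

By Propositions 1 and 2, $\Phi$ is computable in logarithmic space. Its variables therefore come from a fixed set $V$ of polynomial size, and we make all of them global. In particular, $V$ contains a copy $g_a$ of each atom $a$ and fixed copies of the level bits.

Let $c=l_1\vee\dots\vee l_m$ be any clause on at most three distinct variables of $V$. Whether $c\in\Phi$ is decidable in logarithmic space. The configuration graph of this computation, with a step counter, is an acyclic branching program $B_c$ that can be constructed in polynomial time. It has a node $\mathit{start}$ and two sinks $\mathit{acc}$ and $\mathit{rej}$. Each inner node $u$ queries one bit of the signature and continues to $\mathit{next}(u,z)$ if that bit is $z$.

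For each such $c$, each $i\le m$ and each node $u$ of $B_c$, take a fresh global variable $u^{c,i}$. The reduction consists of the following formulas.

$$
\begin{aligned}
&u^{c,i}\leftrightarrow \mathit{next}(u,z)^{c,i}&&\text{for each inner node }u\text{ whose bit has value }z&&(1)\\
&\mathit{acc}^{c,i}\leftrightarrow l_i&&\text{for each }c,i&&(2)\\
&\mathit{rej}^{c,i}&&\text{for each }c,i&&(3)\\
&\mathit{start}^{c,1}\vee\dots\vee \mathit{start}^{c,m}&&\text{for each }c&&(4)\\
&a\leftrightarrow g_a&&\text{for each atom }a&&(5)
\end{aligned}
$$

Each Formula (1) belongs to the module of the definition that determines the queried bit. Formulas (2)–(4) do not depend on $\Pi$ and belong to the module of $\bot$. Formula (5) belongs to the module of $a$. Finally, a definition with a long rule adds its own level numbering module, written over the global copies of the atoms and level bits.

**Theorem 1 (Modular treewidth-awareness).** *For every fixed $K\ge2$, there is a modular reduction that preserves the answer sets of all normal programs and whose modules are computable in time polynomial in $n$ and the size of the definition. For $2\le k\le K$, it maps programs of treewidth at most $k$ to formulas of treewidth $O(k\log k)$, with a constant independent of $K$.*

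*Proof.* Modularity and runtime hold by construction.

For fixed $c$ and $i$, Formulas (1) give every inner node exactly one successor. As $B_c$ is acyclic, they form two trees, rooted at $\mathit{acc}$ and $\mathit{rej}$. The start node lies in the first tree if and only if $c\in\Phi$.

Every assignment of $V$ thus has exactly one extension satisfying (1)–(3). In it, $\mathit{start}^{c,i}$ equals $l_i$ if $c\in\Phi$, and is true otherwise. Hence Formulas (4) hold exactly if $\Phi$ does. Altogether, the modules express either the formula of Proposition 1 or the complete level numbering of $\Pi$. Both preserve answer sets.

Now let $\Pi$ have treewidth at most $k\le K$. It has no long rule, and $\mathrm{tw}(\Phi)=O(k\log k)$. Pendant trees do not affect the bound, so we disregard them. For $c\notin\Phi$, what remains is a clique of at most three start nodes, disconnected from $V$. For $c\in\Phi$, this clique is joined to the variables of $c$ by disjoint paths. These variables lie in a common bag of a TD of $\Phi$. From that bag we walk along the paths, one vertex at a time, using bags of size at most four. The resulting width is at most $\max\{\mathrm{tw}(\Phi),3\}$. ∎

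This reduction is not anonymous, since a module uses the names of its atoms to decide which wire segments to supply.

## 4 Why Anonymous Reductions Need Treewidth $k\log n$

We apply an anonymous reduction to programs shaped like rings, which yields periodic formulas. The templates are arbitrary. They may split a counter into many small ones, or forward a value over many positions before using it, so a good TD of the formula need not follow the ring. We first show that small treewidth for many ring lengths nevertheless forces a periodic decomposition. Along it, we then pump a correct model into an incorrect one.

**Preparing periodic graphs.** A *voltage graph* $Q$ [10] is a finite loopless multigraph in which every edge has an integer *voltage*, which changes sign when the edge is traversed backwards. The voltage of a walk is the sum over its edges. Cycles are simple, and two parallel edges form a cycle.

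The *lift* $Q_\infty$ has vertices $(v,j)$ for $v\in V(Q)$ and $j\in\mathbb Z$. An edge of voltage $\delta$ from $u$ to $v$ joins $(u,j)$ to $(v,j+\delta)$ for all $j$. Taking $j$ modulo $\ell$ gives $Q_\ell$. We call $Q$ *reduced* if its edges of voltage zero form a connected spanning subgraph and the voltages of its cycles have greatest common divisor $1$.

**Definition 3 (Schedule).** A *schedule* of $Q$ consists of integers $\mathrm{lo}(v)\le\mathrm{hi}(v)$ such that $\delta+\mathrm{lo}(v)\le\mathrm{hi}(u)$ whenever an edge can be traversed from $u$ to $v$ with voltage $\delta$. The *span* of $v$ is $\mathrm{hi}(v)-\mathrm{lo}(v)$. The vertex $(v,j)$ is *alive* at the times $j+\mathrm{lo}(v),\dots,j+\mathrm{hi}(v)$.

Adjacent vertices of $Q_\infty$ are alive at a common time. For every $t$, the number of copies of $v$ alive at both $t$ and $t+1$ is the span of $v$.

**Lemma 1 (Thin lifts).** *Let $Q$ be a reduced voltage graph whose cycles have voltages of absolute value at most $M$, and let $s\ge1$ be an integer. Suppose that $\mathrm{tw}(Q_p)<s$ for more than $10^6s^4\log(96sM)$ primes $p\ge10^4s^3$. Then $Q$ has a schedule of total span at most $s/2$.*

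*Proof.* See Appendix A. ∎

**Ring programs.** The program $P(m,\ell)$ has the following rules for all $i\in[m]$ and $j\in\mathbb Z_\ell$:
$$
a^i_j\leftarrow b^i_{j-1},\qquad a^i_j\leftarrow\neg x_j,\qquad b^i_j\leftarrow a^i_j,\qquad x_j\leftarrow\neg y_j,\qquad y_j\leftarrow\neg x_j.
$$
It consists of $m$ positive cycles that share $\ell$ switches. An answer set picks one of $x_j,y_j$ for each $j$. The atoms $a^i_j,b^i_j$ are all true if some $x_j$ is false, and all false otherwise.

The program is unary and has pathwidth at most $2m+1$. Indeed, we can keep the atoms $b^i_{\ell-1}$ in every bag and sweep around the cycles with one current atom per cycle, the current $x_j$, and one further atom.

We take the atoms named $a$, $b$, $x$ and $y$ from four consecutive blocks of $\lfloor n/4\rfloor$ atoms each. Then any two definitions of atoms with the same letter are order-isomorphic. Put $L=\lfloor n/4\rfloor-1$.

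For Lemmas 2 and 3, let $n$ be large, and let $R$ be an anonymous reduction that preserves the answer sets of all programs of treewidth at most $3$.

**From the reduction to a voltage graph.** Let $F$ be the infinite formula obtained by instantiating the templates for $a_j,b_j,x_j,y_j$ at every $j\in\mathbb Z$, with $m=1$. Taking indices modulo $\ell$ gives $R(P(1,\ell))$, apart from the modules of $\bot$ and of unused atoms. Those share only global variables with the rest. An assignment of $F$ is *$\ell$-periodic* if it is invariant under $j\mapsto j+\ell$.

A variable owned by or private to one of $a_j,b_j,x_j,y_j$ has *position* $j$. Delete from the incidence graph of $F$ all global variables and all clauses with only global variables. Every remaining clause gets the largest position $j$ of its variables, and its non-global variables then have position $j-1$ or $j$. The remaining graph is thus the lift of a voltage graph $Q$ with voltages in $\{0,\pm1\}$. We keep atoms as vertices even if they occur in no clause.

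The *switch vertices* are the variables owned by or private to some $x_j$ or $y_j$, together with the clauses whose non-global variables are all of this kind. The non-global variables of such a clause have the same position. All other vertices are *ring vertices*.

Let $C$ be the component of $Q$ that contains the vertex $x$ representing the atoms $x_j$. Choose a spanning tree of $C$, and let $\varphi(v)$ be the voltage of the tree path from $x$ to $v$. For an edge of voltage $\delta$ from $u$ to $v$, put
$$\delta'=\varphi(u)+\delta-\varphi(v).$$
Let $g\ge0$ be the greatest common divisor of all numbers $\delta'$.

**Lemma 2 (No small divisors).** *No prime $q\le L$ divides $g$. In particular, $g\neq0$.*

*Proof.* Suppose that $q$ divides $g$. Take a model of $R(P(1,q))$ in which $x_0$ is the only false $x_j$. It gives a $q$-periodic model $\alpha$ of $F$ in which all $a_j$ are true.

For each variable $v$ of $C$, give all copies of $v$ the value $\alpha(v,\varphi(v)+1)$, and change nothing else. Let $c$ be a clause of $C$. Every edge of voltage $\delta$ from $c$ to $v$ satisfies $\varphi(c)+\delta\equiv\varphi(v)\pmod q$. Hence each copy of $c$ now sees the values that $(c,\varphi(c)+1)$ saw under $\alpha$, and is satisfied.

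We obtain a model of $R(P(1,q))$ in which all $a_j$ and all $x_j$ are true. No answer set has this form. ∎

Let $\widehat C$ be $C$ with the voltages $\delta'/g$. This graph is reduced, because tree edges have voltage zero and every other edge closes a cycle of its own voltage. By Lemma 2, for every $\ell\le L$ the map
$$(v,j)\mapsto(v,\ \varphi(v)+gj)\tag{6}$$
is an isomorphism from $\widehat C_\ell$ to $C_\ell$. We use it to transfer $\ell$-periodic assignments in both directions.

**Lemma 3 (Pumping).** *If $\widehat C$ has a schedule in which the switch vertices have total span at most $\sigma$ and the ring vertices have total span at most $\rho$, then $2^\rho\ge L/(\sigma+1)-1$.*

*Proof.* We first choose suitable models. In $P(1,L)$, identify $x_1,\dots,x_{L-1}$ with each other, and likewise $y_1,\dots,y_{L-1}$. Add a disjoint copy of $P(1,1)$. The resulting program $P^*$ has treewidth at most $3$.

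Consider its answer set in which the merged atom $x_1$ is true and the other two atoms named $x$ are false. Extend it to a model of $R(P^*)$, and let $\gamma$ be the assignment of the global variables. By anonymity, this model provides three things, all with the same $\gamma$.

1. An $L$-periodic model $\alpha$ of $F$ in which all $a_j$ are true. Each switch variable has the same value at all positions $j\not\equiv0\pmod L$, and $x_j$ is true there.
2. A $1$-periodic model $\alpha'$ of $F$ in which all $a_j$ are true.
3. Models of the module of $\bot$ and of the module of any unused atom, as $P^*$ leaves some atom unused.

By item 3, a $\pi$-periodic model of $F$ that extends $\gamma$ yields a model of $R(P(1,\pi))$, for any $\pi\le L$. So no such model makes all $a_j$ and all $x_j$ true. Assuming $2^\rho<L/(\sigma+1)-1$, we construct one.

*States.* Transfer $\alpha$ to $\widehat C_\infty$, and ignore the clauses satisfied by $\gamma$. For every other clause, choose a *witness time* at which it is alive together with a variable that satisfies it.

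Call a copy of a switch vertex *exceptional* if its original position is divisible by $L$. Each switch vertex has one exceptional copy per period. All non-exceptional copies $(c,j)$ of a switch clause see the same values, so we give them the same witness time relative to $j$.

The *state* at time $t$ has one bit for each vertex $(v,j)$ alive at both $t$ and $t+1$, indexed by $(v,j-t)$. For a variable, the bit is its value. For a clause, it says whether the witness time is at most $t$.

Call $t$ *bad* if an exceptional vertex is alive at both $t$ and $t+1$, or if an exceptional copy of $x$ is alive at $t$. At least one and at most $\sigma+1$ residues modulo $L$ are bad. Hence there is an interval of at least $L/(\sigma+1)-1$ times, and fewer than $L$, none of which is bad. On this interval the bits of the switch vertices are constant, so at most $2^\rho$ states occur. Two of its times $t$ and $t+\pi$, with $0<\pi<L$, therefore have the same state.

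*Repetition.* The *snapshot* at time $t'$ lists the values of the variables alive at $t'$. For each clause alive at $t'$, it also lists two bits, saying whether the witness time is less than $t'$ and whether it is at most $t'$. All entries are indexed relative to $t'$.

Repeat the snapshots at times $t+1,\dots,t+\pi$ periodically in both directions. The states at $t$ and $t+\pi$ agree, so consecutive snapshots are consistent. Thus every variable receives a single value throughout its life.

The bits of a clause start at $0$ and end at $1$. So some snapshot shows the pair $(0,1)$ for it, and that snapshot contains a variable satisfying it. We obtain a $\pi$-periodic assignment that, with $\gamma$, satisfies all clauses of $\widehat C_\infty$.

All copies of $x$ are true, because none of the snapshots contains an exceptional one. If $C$ contains the vertex for the atoms $a_j$, these are true as well. Transfer the assignment back by (6), and use $\alpha'$ on all other components of $Q$. This is the model excluded above. ∎

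We can now prove the lower bound.

**Theorem 2 (Lower bound).** *Let $n$ be sufficiently large and $3\le k\le n^{1/10}$. Let $R$ be an anonymous modular reduction for $n$ atoms that preserves the answer sets of all normal programs of treewidth at most $k$. Assume that the modules of definitions with at most two rules have size at most $2^{n^{1/3}}$. Then some unary program $\Pi$ of pathwidth at most $k$ satisfies*
$$\mathrm{itw}(R(\Pi))\ \ge\ (k-2)\,\log\frac{n}{16\,k\log n}.$$

*Proof.* Put $m=\lfloor(k-1)/2\rfloor$. The programs $P(m,p)$ with $p\le L/m$ prime fit into the four blocks and have pathwidth at most $k$. Let $s-1$ be the largest incidence treewidth of their translations. We may assume $s\le k\log n$, since otherwise the claim holds.

Form a voltage graph $G$ from $m$ copies of $\widehat C$ by identifying their switch vertices and the edges between them. It is reduced. Replacing $\delta$ by $\delta'$ does not change the voltage of any cycle, and the original voltages are in $\{0,\pm1\}$. Hence the cycle voltages of $G$ are bounded by $M=|V(G)|=O(m2^{n^{1/3}})$.

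For $3\le p\le L/m$, the map (6) embeds $G_p$ into the incidence graph of $R(P(m,p))$. Distinct clause vertices do give distinct clauses: the variables of a clause determine its position and, unless it is a switch clause, the cycle it belongs to. Thus $\mathrm{tw}(G_p)<s$.

There are $\Omega(n^{9/10}/\log n)$ primes between $10^4s^3$ and $L/m$, whereas
$$10^6s^4\log(96sM)=O(n^{11/15}\log^4n).$$
By Lemma 1, $G$ has a schedule of total span at most $s/2$. In one of the $m$ copies of $\widehat C$, the ring vertices have total span at most $s/(2m)$. Lemma 3, applied to this copy, gives
$$2^{s/(2m)}\ \ge\ \frac{L}{s/2+1}-1\ \ge\ \frac{n}{8k\log n}.$$
Hence $s-1\ge2m\log\frac{n}{16k\log n}$, and $2m\ge k-2$. ∎

Together with Proposition 3, this determines the cost of anonymity.

**Corollary 1 (Optimality of level numbering).** *Among the reductions of Theorem 2, the least worst-case incidence treewidth on programs of treewidth at most $k$ is $\Theta(k\log n)$. It is $(1+o(1))\,k\log n$ if $k\to\infty$ and $k=n^{o(1)}$.*

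Partial access to names helps little. Say that a modular reduction *reads $h$ bits of a name* if there is a map $[n]\to\{0,1\}^h$ such that Definition 2 holds for all order-preserving renamings that also preserve this map.

**Corollary 2 (Names must be read).** *Consider modular reductions of polynomial size, one for each $n$, that preserve answer sets. If they map all programs of treewidth at most $3$ to formulas of bounded treewidth, they must read at least $\log n-3\log\log n-O(1)$ bits of a name.*

*Proof.* If $h$ bits are read, then some set of $u\ge n/2^h$ atoms has a common image. Restrict the reduction to programs over this set, and move the modules of all other atoms into the module of $\bot$. The result is an anonymous reduction for $u$ atoms.

Let $n^c$ bound the size of the modules of definitions with at most two rules. If $u\ge(c\log n)^3$ for infinitely many $n$, then Theorem 2 with $k=3$ gives unbounded treewidth. Hence $n/2^h<(c\log n)^3$ for all large $n$. ∎

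## 5 Discussion, Conclusion, and Future Work

For every fixed treewidth bound, the width of Hecher's reduction can be reached in polynomial time without any module seeing more than one definition. If the modules are instead copies of templates, as in completion and level numbering, the factor $\log n$ is unavoidable in the range of Theorem 2. There it stems from the uniform treatment of atoms, and no other encoding of levels removes it.

Theorem 1 is a statement about what is possible, and its formulas are far too large for practice. We leave open whether the degree of its polynomial can be made independent of $K$, and whether modules of polylogarithmic size can suffice.

Theorem 2 does not cover variables indexed by atoms outside the module, as in transitive closure encodings. Nor does it cover reductions that first compute global information, such as the sizes of strongly connected components. Such information can help: on a single positive cycle known to have odd length, one alternating bit per atom can replace the counter. It would be interesting to know whether some simple global information is enough for all programs of bounded treewidth.

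## Appendix A. Proof of Lemma 1

Write $hA$ for the set of sums of $h$ elements of $A$. We use three standard facts.

- *Balanced separators* [3]. If a graph has treewidth less than $s$ and $X$ is a set of its vertices, then deleting at most $s$ vertices leaves two sides with no edge between them, each containing at most $2|X|/3$ vertices of $X$.
- *Cauchy–Davenport* [23]. For $p$ prime and nonempty $A\subseteq\mathbb Z_p$, we have $|hA|\ge\min\{p,\ h(|A|-1)+1\}$.
- *Egerváry* [21]. In a bipartite graph with integer weights and a perfect matching, the maximum weight of a perfect matching equals the minimum total of integer vertex potentials whose sum on each edge is at least its weight.

Let $D\subseteq\mathbb Z$ consist of $0$ and the voltages of all cycles of $Q$, in both directions. Put $d^*=\max D$. Call the primes in the hypothesis *admissible*.

**Step 1: Cycle voltages nearly preserve a large set.** Let $p$ be admissible. The *columns* $V(Q)\times\{j\}$ of $Q_p$ are connected, since $Q$ is reduced. Take a balanced separator $S$ with $|S|\le s$ for a set containing one vertex of each column.

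Let $Y,Y'\subseteq\mathbb Z_p$ index the columns that lie entirely on the first and on the second side. At most $s$ columns meet $S$, so both sets have between $p/3-s\ge p/4$ and $2p/3$ elements. Define
$$\|e\|=|\{j\in Y: j+e\notin Y\}|.$$
Then $\|e+e'\|\le\|e\|+\|e'\|$.

We claim that $\|d\|\le2s$ for $d\in D$. A cycle of voltage $d$ through $v$ lifts to walks from $(v,j)$ to $(v,j+d)$, whose sets of inner vertices are disjoint for different $j$. If $j\in Y$ and $j+d\notin Y$, then either column $j+d$ meets $S$, or the walk has an inner vertex in $S$. Each case occurs for at most $s$ values of $j$.

The average of $\|e\|$ over $\mathbb Z_p$ is $|Y|(p-|Y|)/p\ge3p/16$. Therefore
$$hD\bmod p\ \neq\ \mathbb Z_p\qquad\text{whenever }h\le p/(11s).\tag{7}$$

**Step 2: We have $d^*\le24s$.** Put $t=48s$, and let $p$ be admissible. Then $h=\lfloor p/(11st)\rfloor\ge p/(12st)$. By (7), $h(tD)$ does not cover $\mathbb Z_p$. Cauchy–Davenport gives
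$$|tD\bmod p|\le12st=576s^2.\tag{8}$$

Since $0\in D$ and $\gcd D=1$, the sets $iD\bmod d^*$ grow strictly until they contain all residues. Suppose that $d^*>24s$. Then $(24s)D$ contains $24s+1$ numbers that are distinct modulo $d^*$. Adding $0,d^*,\dots,24s\,d^*$ to them gives $(24s+1)^2$ distinct elements of $tD$.

These elements have fewer than $10^6s^4$ pairwise differences. Each difference is at most $96sM$ in absolute value, and so has at most $\log(96sM)$ prime divisors. Hence some admissible prime divides none of them. This contradicts (8).

**Step 3: Disjoint cycles have total voltage at most $s/2$.** Some element of $(d^*-1)D$ is congruent to $1$ modulo $d^*$. Adding at most $d^*$ terms $\pm d^*$ shows that $1\in(2d^*)D$.

Fix an admissible $p$. Then $\|1\|\le4d^*s\le96s^2$, so $Y$ consists of at most $96s^2$ cyclic intervals. One of them has length at least $p/(384s^2)\ge24s\ge d^*$. By symmetry, $Y'$ also contains an interval of length at least $d^*$.

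Consider a cycle of $Q$ through $v$ with voltage $d$, where $0<d\le d^*$. Its lift is a single cycle through $(v,0),(v,d),(v,2d),\dots$, and these indices go around $\mathbb Z_p$ exactly $d$ times. In each round they visit both intervals. The lifted cycle thus changes sides at least $2d$ times, and contains at least $2d$ vertices of $S$.

Vertex-disjoint cycles have vertex-disjoint lifts. The absolute values of their voltages therefore sum to at most $s/2$.

**Step 4: Duality.** Form a bipartite graph with a left and a right copy of $V(Q)$. Join the two copies of each vertex with weight $0$. Whenever an edge can be traversed from $u$ to $v$ with voltage $\delta$, join the left $u$ to the right $v$ with weight $\delta$.

A perfect matching decomposes $V(Q)$ into single vertices, edges traversed forth and back, and vertex-disjoint cycles. The first two kinds have weight zero. By Step 3, every perfect matching therefore has weight at most $s/2$.

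Take optimal potentials from Egerváry's theorem, and call them $\mathrm{hi}(u)$ on the left and $-\mathrm{lo}(v)$ on the right. They satisfy $\mathrm{hi}(v)\ge\mathrm{lo}(v)$ for every vertex and $\mathrm{hi}(u)-\mathrm{lo}(v)\ge\delta$ for every edge traversal. They form a schedule of total span at most $s/2$. ∎
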